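# Pooling Experiments as a Game: The Cost of Any List of Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves, up to polylogarithmic factors, a game in which a Scientist must report the results of a given list of randomized trials while Nature chooses the causal model. Each trial concerns at most $r$ variables, where $r$ is fixed. Nature may use any acyclic graph, any interactions and any latent confounders, subject only to positivity. For every list and every monotone cost function, the value of the game is given by a combinatorial covering number. At unit cost, any $m$ trials can be replaced by $O(m^{r/(r+1)}\log m)$ randomly chosen experiments with one subject each. This exponent is optimal, even against adaptive strategies with unlimited data, and no list costs much less than $\sqrt m$. Pure strategies save at most a polylogarithmic factor on any list.

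**Keywords:** causal discovery, interventions, latent variables, mixed strategies, pooled experiments, minimax analysis

## 1. Introduction

Most work on the selection of experiments asks how quickly a causal graph can be found. Following Wald (1950), Eberhardt (2008) cast this problem as a game between a Scientist and Nature. With single interventions on $N$ causally sufficient variables, he found that a mixed strategy lowers the cost from $N-1$ experiments to about $2N/3$. Hu et al. (2014) analyzed mixed strategies with multiple interventions. Choo et al. (2022) and Choo and Shiragur (2023) gave guarantees for individual equivalence classes and for unequal costs.

Eberhardt also proposed extending the game to latent variables, to general costs, to restricted sets of experiments and to payoffs that reflect the size of an error. We make these extensions together, for a Scientist who wants to know the sizes of causal effects.

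Suppose a geneticist has a list of $m$ pairs of genes, and wants to know what happens when each pair is manipulated and everything else is left alone. She can run $m$ trials. She can also manipulate many genes in the same cell, as in pooled screens (Yao et al., 2024), and count that cell toward every pair it contains. But the additional manipulations may block, amplify or reverse the effect she is after. When can one experiment stand in for many, and how much can be saved?

## 2. Worst Case Analysis

The table summarizes known bounds when an experiment may intervene on any number of the $N$ variables.

| Assumptions | Goal | Experiments |
|---|---|---|
| No latents, faithfulness, pure strategy | graph | $\lfloor\log_2N\rfloor+1$ (Eberhardt et al., 2005) |
| No latents, faithfulness, mixed strategy | graph | $\Theta(\log\log N)$ (Hu et al., 2014) |
| Latents, faithfulness, independence tests | graph | $N$ (see Eberhardt, 2008) |
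| Latents, linearity | all effects | $O(\log N)$ (Hyttinen et al., 2013) |
| Latents, known graph, bounded degree and confounded components | all effects, approximately | $O(\log N)$ (Acharya et al., 2018) |

Each saving rests on a restriction of the graph or of the mechanisms. So do the random factorial designs of Shyamal et al. (2025), which assume interactions of bounded order.

Without such restrictions the closest results concern exact identification. Lee et al. (2019) characterize when given experiments identify the result of another. Jeunen et al. (2022) show that under confounding, joint interventions do not in general identify the effects of their parts. We know of no published general bound in this setting below one experiment per trial.

A polynomial saving becomes possible once we tolerate a small error and choose the experiments at random. Theorem 2 shows that tolerating the error is not enough by itself.

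## 3. Pooling as a Game

Fix an integer $r\ge1$ and numbers $0<\alpha\le1/4$ and $0<\varepsilon\le3^{-r}/10$. Constants in asymptotic notation depend only on these three.

There are manipulable variables $X_1,\dots,X_N\in\{-1,1\}$ and an outcome $Y\in[-1,1]$. Nature chooses a causal Bayes net on these and on any finite number of latent variables, all finitely valued. The only constraint is *positivity*: for every $j$ and every setting of the parents of $X_j$, measured or latent,

$$\alpha\le P(X_j=1\mid\text{parents})\le1-\alpha .$$

Nature knows the Scientist's strategy but not the outcomes of her coin tosses. The Scientist knows neither the graph nor the mechanisms.

An *experiment* is a set $S\subseteq[N]=\{1,\dots,N\}$. It replaces the variables in $S$ by independent fair signs, producing a distribution $P_S$. The reply is the exact distribution of $(X,Y)$ under $P_S$. The experiment costs $c(S)\in[1,\infty]$, where $c$ is any function with $c(S)\le c(S')$ for $S\subseteq S'$. This covers unit costs, prices on variables, limits on the size of an experiment and forbidden combinations.

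The Scientist is given a list $\mathcal R$ of $m\ge2$ distinct nonempty sets of size at most $r$, called *trials*. Each has finite cost, and every variable occurs in some trial. Running the list one trial at a time costs

$$M=\sum_{R\in\mathcal R}c(R).$$

She chooses experiments adaptively and then reports an estimate of $E[Y\mid do(X_R=x)]$ for every $R\in\mathcal R$ and every $x\in\{-1,1\}^R$. She is *correct* if all estimates are within $\varepsilon$.

The *value* $V$ is the infimum of the worst case expected cost, over measurable mixed strategies that are correct with probability at least $2/3$ on every model. The *pure value* $V_{\rm pure}$ is the same quantity for deterministic strategies.

### 3.1 Example: Pairs of Variables

Let the list contain all pairs, at unit cost. A random set $S$ of about $\sqrt N$ variables contains about $N/2$ pairs. For any one of them, $R$, the remaining variables $S\setminus R$ are unwanted *padding*.

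By positivity, each padded variable takes a value that it might have taken anyway. Nature does not know where the padding lies, and a sufficiently small multiple of $\sqrt N$ such changes is lost among the natural fluctuations of $N$ variables. The subject is then nearly a subject of the trial $R$, and $O(N\log N)$ subjects answer all $\binom N2$ questions. If the sets were fixed in advance, Nature could build a test for each of them into the mechanism of $Y$, and switch the effect off whenever a test fired.

Now keep only $N^{3/2}$ of the pairs, chosen at random. We will see that this much shorter list costs almost as much as the full one. The value therefore depends on how the trials fit together.

## 4. An Analysis of Padding

For $b>1$, the *energy* of a finite measure $w$ on sets is

$$\mathcal E_b(w)=\sum_{A,A'}w(A)\,w(A')\,b^{|A\cap A'|}.$$

The energy of a random set is that of its distribution. It is small when two independent copies seldom share many elements.

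**Definition** *A $(b,W)$-cover consists of weights $\mu(S)\ge0$ on experiments and, for each $R\in\mathcal R$, a probability distribution $\nu_R$ on supersets of $R$, such that*

1. *$\nu_R(S)\le\mu(S)$ for every $S$, and*
2. *for $S\sim\nu_R$, the padding $S\setminus R$ has energy $\mathcal E_b$ at most $W$.*

*Its cost is $\sum_S\mu(S)c(S)$. The pooling number $\kappa=\kappa(\mathcal R,c)$ is the least cost of a $(2,2)$-cover.*

The definition refers only to the list and the costs. Using no padding shows that $\kappa\le M$.

That small energy prevents detection is the familiar second moment argument of combinatorial testing (Addario-Berry et al., 2010). The scale $\sqrt N$ in the example is the square root law of steganography and covert communication (Filler et al., 2009; Bash et al., 2013). To solve the game we also need a converse: every successful strategy must contain a cover.

## 5. General Results

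**Theorem 1** *For every list and every cost function,*

$$\Omega\!\left(\frac{\kappa}{(\log M)^{3r/2}}\right)\le V\le O(\kappa\log M).$$

*The upper bound is attained by a strategy that draws all its experiments in advance and observes one subject in each.*

Thus adaptivity and unlimited data together are worth at most a polylogarithmic factor. The same bounds hold if $c(S)$ is charged per subject, since subjects can be simulated from an exact reply.

Put $b_1=1/(4\alpha(1-\alpha))$ and $\zeta=\varepsilon/2^{r+1}$. The Scientist plays as follows.

**Strategy** *Take a $(b_1,1+\zeta^2)$-cover of cost $O(\kappa)$, and let $n$ be a large multiple of $\log M$. Independently for each $S$, perform $S$ on a Poisson number of subjects with mean $n\mu(S)$. Credit each such subject to each trial $R$ independently with probability $\nu_R(S)/\mu(S)$. Analyze the subjects credited to $R$ as though they came from the trial $R$.*

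These subjects are drawn from a distribution within $\zeta$ of $P_R$ in $L^1$. They therefore serve for any polynomial number of bounded outcomes at once, including the $X_j$ themselves.

**Theorem 2** *For every list and every cost function,*

$$\Omega\!\left(\frac{M}{(\log M)^{3r}}\right)\le V_{\rm pure}\le M .$$

*The lower bound also holds for mixed strategies that are correct with probability one.*

It remains to say how small $\kappa$ is.

**Theorem 3** *Let every experiment have unit cost.*

*(a) Every list satisfies $\Omega(\sqrt m)\le\kappa\le O(m^{r/(r+1)})$.*

*(b) The list of all $r$-subsets of $N\ge r^2$ variables has $\kappa=\Theta(\sqrt m)$. If experiments on more than $k\ge r$ variables are forbidden, it has $\kappa=\Theta\big((N/\min\{k,\sqrt N\})^r\big)$.*

*(c) For every large $m$, some list has $\kappa=\Omega(m^{r/(r+1)}/\log m)$.*

Up to polylogarithmic factors, the three theorems give these numbers of experiments:

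| Variables per trial | Pure, every list | Mixed, hardest list | Mixed, easiest list |
|---|---|---|---|
| 1 | $m$ | $m^{1/2}$ | $m^{1/2}$ |
| 2 | $m$ | $m^{2/3}$ | $m^{1/2}$ |
| $r$ | $m$ | $m^{r/(r+1)}$ | $m^{1/2}$ |

In the games of Eberhardt (2008) and Hu et al. (2014), mixing saves at most a logarithmic factor. Here it saves a polynomial factor on every list.

## 6. Conclusion

Under positivity, the cost of learning the results of a list of trials is essentially a combinatorial property of the list. A Scientist who randomizes the values of her treatments gains a great deal by also randomizing which treatments are applied together. The analysis has four limits.

1. The bounds are asymptotic for fixed $r$, and the constants are large. We have not determined the correct powers of the logarithm.
2. Positivity must hold given the latent variables as well. It cannot simply be dropped: for $\alpha=0$ the value is at least $M/3$ (see the end of the Appendix).
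3. The pooling number is defined by an optimization problem of exponential size. The covers in Theorem 3 are explicit, but we give no efficient way to find the best cover for an arbitrary list.
4. The lower bounds use dense confounding. Background knowledge that restricts Nature can lower the value, as Section 2 shows.

## Appendix: Proofs

### Covers

**Lemma 1** *Fix $b,b'>1$ and $1<W'\le2$. For $W\ge2$, any $(b,W)$-cover can be turned into a $(b',W')$-cover at $O((\log W)^{r/2})$ times the cost. The constant depends on $b,b',W'$ and $r$.*

**Proof** Put $s=\ln W'/\ln W\le1$ and $\theta^2=\min\{1,\,s\ln b/(b'-1)\}$. To *thin* a set, keep each element independently with probability $\theta$. Let $\mu'$ be $\theta^{-r}$ times the image of $\mu$ under thinning. Let $\nu'_R$ be obtained from $\nu_R$ by thinning the padding only.

All of $R$ survives thinning with probability at least $\theta^r$, so $\nu'_R\le\mu'$. By monotonicity the cost grows by a factor of at most $\theta^{-r}$. If $Z$ is the size of the intersection of two independent original paddings, the new energy is

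$$E(1+\theta^2(b'-1))^Z\le E\,b^{sZ}\le W^s=W'$$

by Jensen's inequality. ■

**Lemma 2** *In a $(b_1,1+\zeta^2)$-cover, $\big\|\sum_S\nu_R(S)P_S-P_R\big\|_1\le\zeta$ for every trial $R$ and every model.*

**Proof** Consider all variables, including the latent ones. Let $f_j$ be the probability that the natural mechanism of $X_j$ gives to its realized value. For $A$ disjoint from $R$, the density of $P_{R\cup A}$ with respect to $P_R$ is $L_A=\prod_{j\in A}(2f_j)^{-1}$.

Let $j\notin R$. Under $P_R$, given the predecessors of $X_j$ in a causal order, $(2f_j)^{-1}$ has mean 1 and second moment at most $b_1$. All factors are positive, so integrating out the variables from last to first gives $E[L_AL_{A'}]\le b_1^{|A\cap A'|}$. The density $L$ of the mixture therefore has mean 1 and second moment at most $1+\zeta^2$. Hence $E|L-1|\le\zeta$. ■

### Detecting the padding

From now on, $E_S$ denotes expectation over independent variables $\eta_j\in\{-1,3\}$, where $\eta_j=3$ has probability $1/2$ for $j\in S$ and $1/4$ otherwise. Writing $\eta^A=\prod_{j\in A}\eta_j$, we have

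$$E_S\,\eta^A=\mathbf 1[A\subseteq S],\qquad E_\emptyset\,\eta_j^2=3. \tag{1}$$

Independently for each $j$, let $\eta'_j$ equal $\eta_j$ with probability $1/9$. Otherwise let it be a fresh value, equal to 3 with probability $1/4$. The conditional distribution of $\eta'$ given $\eta$ does not depend on $S$.

The next lemma is a case of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). We prove the form we need.

**Lemma 3** *If $E_S\,u(\eta')\ne0$, then*

$$E_S\left[\frac1{E[u(\eta')^2\mid\eta]}\right]\le\frac1{(E_S\,u(\eta'))^2}.$$

**Proof** Consider one coordinate first. The conditional probability of $\eta'=3$ is $1/3$ or $2/9$, and its marginal probability is $1/4$ or $5/18$. In all cases, and for both values $a$,

$$\left|\frac{P(\eta'=a\mid\eta)}{P(\eta'=a)}-1\right|\le\frac13 .$$

Normalize $Eu=1$, let $\sigma^2$ be the variance of $u$, and put $s=1+\sigma^2$. Write $E[u^2\mid\eta]=s+d$. Then $Ed=0$ and $|d|\le s/3$. Also $|d|\le E|u^2-1|/3\le(2\sigma+\sigma^2)/3$. Since $(2+\sigma)^2\le5s$,

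$$E\frac1{s+d}=\frac1s+E\frac{d^2}{s^2(s+d)}\le\frac1s+\frac{\sigma^2(2+\sigma)^2}{6s^3}\le\frac1s+\frac{\sigma^2}s=1 .$$

For the induction, split the coordinates into two blocks $I$ and $J$ for which the claim holds. Put

$$v(\eta_I,a)=E[u(\eta'_I,a)^2\mid\eta_I]^{1/2},\qquad \bar u(a')=E\,u(a',\eta'_J).$$

For fixed $\eta_I$, the claim for $J$ followed by Minkowski's inequality gives

$$E_{\eta_J}\frac1{E[u^2\mid\eta]}\le\frac1{\big(E_{\eta'_J}v(\eta_I,\eta'_J)\big)^2}\le\frac1{E[\bar u(\eta'_I)^2\mid\eta_I]} .$$

Average over $\eta_I$ and apply the claim for $I$ to $\bar u$. ■

The following dichotomy is the converse to the second moment argument. Its proof uses the equilibrium measure of potential theory. Put $b_0=244/243$.

**Lemma 4** *Let $\lambda$ be a finite measure on subsets of $J\subseteq[N]$, and let $0<\delta<1$. At least one of the following holds.*

*(i) Some probability distribution $\nu\le10\lambda$ has $\mathcal E_{b_0}(\nu)\le10/\delta^2$.*

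*(ii) Some function $G(\eta_J)\in\{0,1\}$ has $E_\emptyset G\ge1-\delta$ and $\lambda\{A:E_AG>\delta\}\le1/10$.*

**Proof** Write $|w|$ for total mass. Let $w$ minimize $\delta^2\mathcal E_{b_0}(w)-2|w|$ subject to $0\le w\le\lambda$, and put

$$\Phi(A)=\delta^2\sum_{A'}w(A')\,b_0^{|A\cap A'|}.$$

The partial derivative of the objective in $w(A)$ is $2\Phi(A)-2$. So $\Phi(A)\le1$ wherever $w(A)>0$, and $\Phi(A)\ge1$ wherever $w(A)<\lambda(A)$. The first fact gives $\delta^2\mathcal E_{b_0}(w)\le|w|$. If $|w|\ge1/10$, then $\nu=w/|w|$ satisfies (i).

Suppose $|w|<1/10$, and define

$$u(\eta')=\delta^2\sum_{A'}w(A')\prod_{j\in A'}\left(1+\frac{\eta'_j}{27}\right).$$

We have $E_A\eta'_j=\mathbf 1[j\in A]/9$ and $E_\emptyset(\eta'_j)^2=3$. Therefore

$$E_Au=\Phi(A),\qquad E_\emptyset u^2=\delta^4\mathcal E_{b_0}(w)\le\delta^2 .$$

Let $H=E[u^2\mid\eta]$ and $G=\mathbf 1[H\le\delta]$. Markov's inequality gives $E_\emptyset G\ge1-\delta$. If $\Phi(A)\ge1$, Lemma 3 gives $E_A[1/H]\le1$, and so $E_AG\le\delta$. Every other set has $w(A)=\lambda(A)$, so these sets have total $\lambda$-mass at most $|w|<1/10$. ■

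### Exact replies

An exact reply reveals even a very small signal. Nature hides it with low-degree polynomials, obtained from the probabilistic polynomial for OR (Aspnes et al., 1994).

**Lemma 5** *Let $K\ge2$, $\ell=\lceil\log_2N\rceil+1$ and $D=\lceil6\ell\ln K\rceil$. Given at most $K$ distinct sets $S_t$ and numbers $|a_t|\le\delta$, there are coefficients $(\Delta_A)_{|A|\le D}$ with*

$$\sum_{A\subseteq S_t}\Delta_A=a_t\ \text{ for all }t,\qquad\sum_A|\Delta_A|\le\delta K(2N+1)^D .$$

**Proof** Choose $i$ uniformly from $\{1,\dots,\ell\}$, and put each element in a set $B$ independently with probability $p=2^{-i}$. For a nonempty set of size $s$, some $i$ has $1/4<sp\le1/2$. For that $i$, the set meets $B$ in exactly one element with probability at least $sp(1-sp)\ge1/6$. Overall this probability is at least $1/(6\ell)$.

Fix $t$. By a union bound there are $B_1,\dots,B_D$ such that each symmetric difference $S_{t'}\triangle S_t$ with $t'\ne t$ meets some $B_i$ exactly once. Then

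$$q_t(S)=\prod_{i=1}^D\big(1-|B_i\cap(S\triangle S_t)|\big)$$

equals 1 at $S_t$ and 0 at the other given sets. Each factor is affine in the indicators $\mathbf 1[j\in S]$, with coefficients of total absolute value at most $2N+1$. Expand $\sum_ta_tq_t$ as a multilinear polynomial in these indicators. ■

### Nature's models

Let $U_1,\dots,U_N$ be independent latent fair signs. Let $X_j$ equal $U_j$ with probability $3/4$ and $-U_j$ otherwise, so that positivity holds. Put $\eta_j=1-2U_jX_j$. In experiment $S$, the vector $X$ is uniform and independent of $\eta$, and $\eta$ has the distribution in (1).

Given functions $y_R$ with $\sum_R\max|y_R|\le1/2$, let $Y\in\{-1,1\}$ satisfy

$$E[Y\mid X,U]=\sum_{R\in\mathcal R}X^R\,y_R(\eta),\qquad X^R=\prod_{j\in R}X_j .$$

The reply to $S$ is determined by the numbers $E_S\,y_R$. Moreover,

$$\tau_R:=2^{-|R|}\sum_x x^R\,E[Y\mid do(X_R=x)]=E_R\,y_R .$$

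Substituting a correct report into this sum estimates $\tau_R$ within $\varepsilon$. Call a report *low at $R$* if this estimate is at most $0.12\cdot3^{-r}$.

Put $K=\lceil20M\rceil$ and take $D$ from Lemma 5. Let $Q\le m(N+1)^D$ be the number of pairs $(R,A)$ with $R\in\mathcal R$ and $|A|\le D$. Set

$$\beta=\frac1{100\cdot6^r\,3^D\,Q},\qquad\delta=\frac{\beta}{20\,QK(2N+1)^D}.$$

Since $N\le rm\le rM$, we have $\log(1/\delta)=O(\log^3M)$. With this $\delta$, every coefficient supplied by Lemma 5 is at most $\beta/(20Q)$ in absolute value.

For $g\in[-\beta,\beta]^Q$, let $\mathcal M(g)$ be the model with

$$y_R=\sum_{|A|\le D}g_{R,A}\,\eta^A\quad\text{for all }R\in\mathcal R .$$

Now take one trial $R$ and a function $G\in\{0,1\}$ of the $\eta_j$ with $j\notin R$. Let $\mathcal M^*(g)$ be obtained by adding $\eta^RG/(4\cdot3^r)$ to $y_R$. Both models satisfy the bound on the $y$'s. By (1), the added term changes $E_S\,y_R$ by

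$$a(S)=\frac{\mathbf 1[R\subseteq S]\;E_{S\setminus R}\,G}{4\cdot3^r}. \tag{2}$$

In $\mathcal M(g)$ we have $|\tau_R|\le2^r\beta\le0.01\cdot3^{-r}$. If $E_\emptyset G\ge19/20$, then $\tau_R\ge0.2275\cdot3^{-r}$ in $\mathcal M^*(g)$. Since $\varepsilon\le0.1\cdot3^{-r}$, we obtain:

(∗) *If $E_\emptyset G\ge19/20$, a correct report is low at $R$ in $\mathcal M(g)$ and is not low at $R$ in $\mathcal M^*(g)$.*

### Proof of Theorem 1

*Upper bound.* Lemma 1 supplies the cover used by the Strategy, and the expected cost is $O(n\kappa)$. The subjects credited to $R$ are a Poisson number, with mean $n$, of independent draws from $\sum_S\nu_R(S)P_S$.

Estimate $E[Y\mid do(X_R=x)]$ by their average of $2^{|R|}\mathbf 1[X_R=x]\,Y$. This statistic has the desired mean under $P_R$, so by Lemma 2 its bias is at most $2^r\zeta=\varepsilon/2$. Fewer than $n/2$ subjects are credited to $R$ with probability at most $e^{-n/8}$. By Hoeffding's inequality and a union bound, the report is incorrect with probability at most

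$$m\left(e^{-n/8}+2^{r+1}e^{-n\varepsilon^2/4^{r+2}}\right).$$

This is below $1/3$ for a suitable $n=O(\log M)$.

*Lower bound.* Take a strategy that is correct with probability at least $2/3$ and has worst case expected cost $C$. We may assume $C\le M$, since $\kappa\le M$. Run it against $\mathcal M(g)$ with $g$ uniform in $[-\beta,\beta]^Q$. Let $\mu(S)$ be the probability that it performs $S$. Then $\sum_S\mu(S)c(S)\le C$.

For each $R$, apply Lemma 4 to the measure $\lambda(A)=\mu(R\cup A)$ on subsets of $[N]\setminus R$. Suppose (ii) holds for some $R$, and use its $G$ to define $\mathcal M^*$. Call $S$ *exposed* if $a(S)>\delta$. By (2), the exposed sets have total $\mu$-mass at most $1/10$.

In the play against $\mathcal M(g)$, consider four events:

- The report is low at $R$. This fails with probability at most $1/3$, by (∗).
- No exposed experiment is performed. This fails with probability at most $1/10$.
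- At most $K$ experiments are performed. This fails with probability at most $1/20$, since each costs at least 1.
- Every coordinate of $g$ is at most $\beta-\beta/(20Q)$ in absolute value. This fails with probability at most $1/20$.

All four hold with probability at least $7/15$.

Fix the Scientist's coins. For each sequence $\pi$ of experiments, let $B_\pi$ be the set of $g$ for which she performs exactly $\pi$ and all four events hold. If $B_\pi$ is nonempty, Lemma 5 interpolates $a(S)$ on the sets in $\pi$. Place its coefficients in the coordinates $(R,A)$ of a vector $\Delta^\pi\in\mathbb R^Q$, with zeros elsewhere.

For $g\in B_\pi$, the point $g-\Delta^\pi$ lies in $[-\beta,\beta]^Q$. The models $\mathcal M^*(g-\Delta^\pi)$ and $\mathcal M(g)$ give identical replies to every experiment in $\pi$. So against $\mathcal M^*(g-\Delta^\pi)$ she again performs exactly $\pi$ and reports low at $R$, which is now incorrect by (∗).

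The sets $B_\pi-\Delta^\pi$ are disjoint, because they produce different sequences against $\mathcal M^*$. Translation preserves volume. Averaging over the coins, she is therefore incorrect against $\mathcal M^*(g)$, for uniform $g$, with probability at least $7/15>1/3$. This is a contradiction.

Hence (i) holds for every $R$, and $10\mu$ is a $(b_0,10/\delta^2)$-cover. Lemma 1 gives

$$\kappa\le C\cdot O\big((\log(1/\delta))^{r/2}\big)=C\cdot O\big((\log M)^{3r/2}\big).\qquad■$$

### Proof of Theorem 2

Running the list gives the upper bound. For the lower bound, run a correct pure strategy against $\mathcal M(0)$. Let it perform the experiments $S_t$ at total cost $C$. We may assume $C\le M$, so there are at most $K$ of them. Put $k=\lceil32\ln(1/\delta)\rceil$.

Suppose some trial $R$ lies in no $S_t$ of size at most $k+r$. Let $G=1$ exactly when, for every $S_t\supseteq R$, the average of $\eta_j$ over $S_t\setminus R$ is at most $1/2$. This average has mean 0 under $E_\emptyset$ and mean 1 under $E_{S_t\setminus R}$. By Hoeffding's inequality it deviates by $1/2$ in a given direction with probability at most $e^{-k/32}\le\delta$. Therefore $E_\emptyset G\ge1-K\delta\ge19/20$, and $a(S_t)\le\delta$ for all $t$.

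Let $\Delta$ interpolate these values as in the preceding proof. Then $\mathcal M^*(-\Delta)$ and $\mathcal M(0)$ give the same replies to every $S_t$ and receive the same report. This contradicts (∗).

So every trial lies in a performed experiment of size at most $k+r$. Such an experiment contains at most $(k+r)^r$ trials and costs at least as much as each of them. Thus $M\le(k+r)^rC$, where $k=O(\log^3M)$.

Only finitely many models can arise in this argument. A mixed strategy that is correct with probability one is, for almost every outcome of its coins, a pure strategy that is correct on all of them. The same bound follows. ■

### Proof of Theorem 3

*Upper bound in (a).* The kernel

$$b^{|A\cap A'|}=\sum_B(b-1)^{|B|}\,\mathbf 1[B\subseteq A]\,\mathbf 1[B\subseteq A']$$

is positive semidefinite. By the Cauchy–Schwarz inequality, independent random sets $A,A'$ with $\mathcal E_b\le W$ satisfy $E\,b^{|A\cap A'|}\le W$, even if their distributions differ. This has two consequences.

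- A mixture of distributions with $\mathcal E_b\le W$ has $\mathcal E_b\le W$.
- If $A_1$ and $A_2$, possibly dependent, both have $\mathcal E_{b^4}\le W$, then $A_1\cup A_2$ has $\mathcal E_b\le W$. To see this, bound the size of the intersection of two independent copies by $\sum_{i,j}|A_i\cap A'_j|$ and apply Hölder's inequality to the four factors.

We prove the following by induction on $r$, now allowing the empty set as a trial. *Every list of $m$ sets of size at most $r$ has weights $\mu$ of total mass at most $(r+1)m^{r/(r+1)}$ and distributions $\nu_R$ that form a $(b,W_r(b))$-cover for every $b>1$, where $W_r(b)$ does not depend on the list.* Lemma 1 then gives the bound.

An empty list needs no mass, and for $r=0$ unit mass on $\emptyset$ suffices. For $r\ge1$ put $t=m^{1/(r+1)}$. We split by degree, as in the sunflower lemma (Erdős and Rado, 1960). Call a variable *heavy* if it lies in more than $m/t^2$ trials. There are at most $rt^2$ heavy variables.

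First consider the trials with no heavy variable. Select each independently with probability $q=t/m=t^{-r}$, and let $S$ be the union of those selected. Let $\mu_1$ be $t^r$ times the distribution of $S$. Let $\nu_R$ be the distribution of $S$ given that $R$ is selected. Then $\nu_R\le\mu_1$.

The padding lies in the union of the other selected trials, so its energy is at most that of the unconditioned $S$. Given an independent copy $S'$, at most $|S'|m/t^2$ trials meet $S'$. Hence

$$E\big[b^{|S\cap S'|}\,\big|\,S'\big]\le(1+qb^r)^{|S'|m/t^2}\le e^{b^r|S'|/t}.$$

Now $|S'|$ is at most $r$ times a binomial variable of mean at most $t$. Since $t\ge1$, the energy is at most

$$\exp\big(t(e^{rb^r/t}-1)\big)\le\exp\big(e^{rb^r}-1\big).$$

For each remaining trial $R$, fix a heavy variable $h(R)\in R$. Let $T$ contain each heavy variable independently with probability $1/t$, and put

$$\mathcal R_T=\{R\setminus\{h(R)\}:h(R)\in T\}.$$

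Its members have size at most $r-1$, and $E|\mathcal R_T|\le m/t=t^r$. Take the cover of $\mathcal R_T$ given by induction and add $T$ to each of its sets. Let $\mu_2$ be $t$ times the average over $T$ of the resulting weights. By Jensen's inequality its mass is at most $t\cdot r(t^r)^{(r-1)/r}=rt^r$.

To sample from $\nu_R$, draw $T$ conditioned on $h(R)\in T$. Then draw a set from the distribution assigned to $R\setminus\{h(R)\}$ in the cover of $\mathcal R_T$, and add $T$. The conditioning event has probability $1/t$, so $\nu_R\le\mu_2$.

The padding lies in the union of $T\setminus\{h(R)\}$ and the inductive padding. The former has energy at most $(1+(b-1)/t^2)^{rt^2}\le e^{r(b-1)}$. The latter is a mixture, with energy at most $W_{r-1}(b)$. Applying both bounds with $b^4$ in place of $b$ bounds the energy of the union. The weights $\mu_1+\mu_2$ have mass at most $(r+1)t^r$, which completes the induction.

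*Lower bound in (a).* Take a $(2,2)$-cover. Since $1+z\le2^z$ for integers $z\ge0$, two independent paddings have expected intersection at most 1. That is,

$$\sum_j\nu_R\{S:j\in S\setminus R\}^2\le1 . \tag{3}$$

Keep $m'\ge m/r$ trials of one size, and write each in increasing order. For a proper prefix $\pi$, let $p(j\mid\pi)$ be the fraction of the trials beginning with $\pi$ that continue with $j$. Say that $S\supseteq R$ *serves* $R$ if

$$\sum_{j\in S}\sqrt{p(j\mid\pi)}\le3r$$

for every proper prefix $\pi$ of $R$, including the empty one.

The elements of $R$ contribute at most $r$ to this sum. By (3) and Cauchy–Schwarz, the padding contributes at most 1 in expectation under $\nu_R$. Markov's inequality and a union bound show that $S\sim\nu_R$ serves $R$ with probability at least $1/2$.

Along any trial, the product of the numbers $\sqrt{p(j\mid\pi)}$ is $1/\sqrt{m'}$. Sum these products over the trials served by a fixed $S$, one level of the prefix tree at a time. The total is at most $(3r)^r$, so $S$ serves at most $(3r)^r\sqrt{m'}$ trials. Since $\nu_R\le\mu$, we get $m'/2\le\kappa(3r)^r\sqrt{m'}$.

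*Part (b).* By (3), the padding has expected size at most $\sqrt N$. So at least half of each $\nu_R$ lies on sets of size at most $k_0=r+\lfloor2\sqrt N\rfloor$. For any list, if every permitted set of size at most $k_0$ contains at most $z$ trials, then

$$\kappa\ge m/(2z). \tag{4}$$

Taking $z=\min\{k,k_0\}^r$ gives the lower bound.

For the upper bound, put $s=\min\{k,\lfloor\sqrt N\rfloor\}$. Give each $s$-set the weight $1/\binom{N-r}{s-r}$, and let $\nu_R$ be uniform on the $s$-sets containing $R$. The total mass is $\binom Nr/\binom sr=O((N/s)^r)$. A fixed $d$-set lies in the padding with probability at most $(s/N)^d$, so

$$\mathcal E_2\le\sum_d\binom sd(s/N)^d\le e .$$

Lemma 1 finishes the proof. The unrestricted case is $k=N$.

*Part (c).* For $r=1$ this follows from (a). For $r\ge2$, put $N=\lceil m^{2/(r+1)}\rceil$ and choose $m$ distinct $r$-subsets of $[N]$ uniformly at random. One such subset lies in a fixed $k_0$-set with probability $p\le(k_0/N)^r$, and $mp=O(k_0)$.

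Put $z=\lceil k_0\ln N\rceil$. For large $m$, the fixed set contains $z$ or more trials with probability at most

$$\binom mz p^z\le(emp/z)^z\le e^{-2z}\le N^{-2k_0}.$$

There are at most $N^{k_0}$ such sets, so for some list each contains fewer than $z$ trials. Discard the unused variables. Now (4) gives $\kappa=\Omega(m^{r/(r+1)}/\log m)$. ■

**Remark** If $\alpha=0$, Nature may take $X_j=U_j$. Then $\eta_j=1-U_jX_j\in\{0,2\}$ has mean $\mathbf 1[j\in S]$ in experiment $S$. For one trial $R$ let

$$y_R=2^{-r-1}\eta^R\prod_{j\notin R}(1-\eta_j),$$

and let the other functions $y$ vanish. This model has $\tau_R=2^{-r-1}>2\varepsilon$, yet only the experiment $R$ distinguishes it from the model in which every $y$ vanishes. Against the latter, each trial must therefore be performed with probability at least $1/3$. Hence $V\ge M/3$.
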